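# Optimal High-Probability Regret for Differentially Private Stochastic Multi-Arm Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the regret that an $\epsilon$-differentially private algorithm can guarantee with probability $1-\gamma$ in a stochastic bandit with $k$ arms and $T$ rounds. Up to universal constants and the trivial cap $T$, the minimax value is $\sqrt{kT\log(1/\gamma)}+\frac k\epsilon\left(\log\frac1\gamma+\log\log\frac{\epsilon T}{k}\right)$. When $\gamma\to0$ and the second term dominates but is $o(T)$, we also find the exact constants. One UCB-type algorithm attains these bounds. On a fixed instance with rewards in $[0,1]$, its regret bound does not depend on $T$, and it pulls each suboptimal arm an asymptotically optimal number of times at every confidence level from the median to $1-\gamma$.

## 1 INTRODUCTION

In a stochastic bandit problem a learner chooses one of $k$ arms in each of $T$ rounds and observes a reward drawn from that arm's unknown distribution. A pull of arm $a$ costs $\Delta_a$, the gap between the best mean and the mean of $a$. The total cost is the *regret*. When each reward belongs to a different person, differential privacy [8, 9] asks that the sequence of chosen arms depend only weakly on any one reward.

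Mishra and Thakurta [17] gave the first private algorithms for this problem. Their main result [17, Theorem 4] concerns a private *upper confidence bound* (UCB) algorithm with a failure probability $\gamma$. With probability $1-\gamma$ over its coins, its expected regret over the data is
$$O\Big(\sum_{a:\Delta_a>0}\frac{k\log^2T\,\log(kT/\gamma)}{\epsilon\Delta_a}+\Delta_a\Big).\tag{1}$$

Later work has mostly studied the overall expectation. Its optimal order is $\sum_a\log T/\min\{\Delta_a,\epsilon\}$ [21, 20, 12, 4], and its worst-case order is $\sqrt{kT}+k/\epsilon$ up to logarithms [4, 15]. For Bernoulli rewards, Azize et al. [5] identified the optimal coefficient of $\log T$.

The best guarantee we know for a prescribed $\gamma$ is due to Sajed and Sheffet [20, Section 4]. With probability $1-\gamma$, their algorithm has regret
$$O\Big(\sum_{a:\Delta_a>0}\frac{\log(k/\gamma)+\log\log(1/\Delta_a)}{\min\{\Delta_a,\epsilon\}}\Big).\tag{2}$$
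In the worst case this is $O(\sqrt{kTL'}+kL'/\epsilon)$ with $L'=\log(k/\gamma)+\log\log T$. The lower bounds on expected regret do not say which of these terms are needed, or with what constants. Lower bounds on regret quantiles are known under mutual-information privacy [6], and regret tails have been studied without privacy [10, 18].

**Practical motivation.** A clinical trial or an advertising experiment is usually run once. Its operator needs a loss that this one run is unlikely to exceed. The privacy cost of such a guarantee differs from the cost in expectation: at a fixed confidence level, its worst case grows like $\log\log T$ rather than $\log T$.

### 1.1 Our Contributions

Let $L=\log(1/\gamma)$ and $\Lambda=\log\log(e^e+\epsilon T/k)$. Our probabilities are over both the coins and the data.

- ***A private UCB algorithm with optimal high-probability regret [Section 3].*** For $\epsilon\le1$, with probability $1-\gamma$, the algorithm satisfies (2) without the $\log k$. At the same time its regret is $O(\sqrt{kTL}+k(L+\Lambda)/\epsilon)$.

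- ***A matching minimax lower bound, with exact constants [Section 4.1].*** The last bound, capped at $T$, is tight for all $k$, $T$, $\epsilon\le1$ and $\gamma\le1/100$. The iterated logarithm is thus necessary in the privacy term and unnecessary in the statistical term. If $\gamma\to0$ and the privacy term dominates but is $o(T)$, the minimax value is
$$(1+o(1))\,\frac{kL+(k-1)\Lambda}{\epsilon},$$
and our algorithm attains it.

- ***Exact constants on a fixed instance [Sections 3 and 4.2].*** For any reward laws on $[0,1]$ with best mean below one, we find the optimal coefficient of $L$ in the $(1-\gamma^s)$-quantile of the number of pulls of each suboptimal arm. The algorithm attains it for all $s\in(0,1]$ and at the median. For Bernoulli rewards, the median case gives the constant of [5].

For the *total* regret on a fixed instance, our constant is optimal when the suboptimal arms share one law, and hence when $k=2$. On general instances it is optimal among algorithms with optimal median regret. Without that restriction we prove it optimal only within a factor of two.

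## 2 BACKGROUND AND PROBLEM DEFINITION

### 2.1 Background on Differential Privacy

A data set is a sequence $\langle f_1,\dots,f_T\rangle$ of reward vectors in $[0,1]^k$. Two data sets are neighbors if they differ in one vector. In round $t$ the algorithm outputs an arm $a_t$ and sees only $f_t(a_t)$.

**Definition 1** (Differential privacy [8])**.** *An algorithm is $\epsilon$-differentially private if, for any two neighboring data sets, the probabilities of any set of arm sequences differ by a factor of at most $e^\epsilon$.*

**Laplace mechanism.** If a vector changes by at most $2$ in $\ell_1$ norm, then after independent $\mathsf{Lap}(2/\epsilon)$ noise is added to each coordinate, its density changes by a factor of at most $e^\epsilon$ [8].

**A private divergence.** All laws below are probability measures on $[0,1]$, and $\mu(P)$ is the mean of $P$. Define
$$D(S,P)=\min_M\ \big\{\epsilon\,\mathrm{TV}(S,M)+\mathrm{KL}(M,P)\big\}.$$
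On Bernoulli laws this is the divergence $d_\epsilon$ of [5].

**Lemma 2.** *(i) The minimum is attained. The function $D$ is jointly convex and weakly lower semicontinuous. It vanishes exactly when $S=P$, and it is $\epsilon$-Lipschitz in $S$ for total variation.*

*(ii) If $x>0$ and $xD(S,Q)+xD(S,P)\le z$, then $x(\mu(Q)-\mu(P))\le\sqrt{xz}+z/\epsilon$.*

*Proof.* Both TV and KL are jointly convex and weakly lower semicontinuous, and the set of laws is convex and weakly compact. Together with the triangle inequality, this gives (i).

For (ii), let $M$ and $M'$ attain $D(S,Q)$ and $D(S,P)$. Then
$$\mu(Q)-\mu(P)\le \mathrm{TV}(Q,M)+\mathrm{TV}(M,S)+\mathrm{TV}(S,M')+\mathrm{TV}(M',P).$$
The middle terms sum to at most $z/(\epsilon x)$. By Pinsker's inequality, the outer terms sum to at most $\sqrt{z/x}$. □

### 2.2 Background on Stochastic Multi-arm Bandits

An instance is a tuple $\nu=(P_1,\dots,P_k)$ with $k\ge2$. The rewards $f_t(a)\sim P_a$ are independent. Let $\mu^*=\max_a\mu(P_a)$, let $\Delta_a=\mu^*-\mu(P_a)$, and let $\mathcal B=\{a:\Delta_a>0\}$. If arm $a$ is pulled $N_a$ times, the regret is $R_T=\sum_a\Delta_aN_a$. In the regret analysis we use the equivalent model in which each arm reads its rewards from its own i.i.d. list.

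For $a\in\mathcal B$ and $s\ge0$, define
$$x_a(s)=\max\{x\ge 0:\ \exists S,Q\text{ with }\mu(Q)\ge\mu^*,\ xD(S,Q)\le1,\ xD(S,P_a)\le s\},\tag{3}$$
$$C_s(\nu)=\max\Big\{\sum_{a\in\mathcal B}\Delta_ax_a(s_a):\ s_a\ge0,\ \sum_{a\in\mathcal B}s_a\le s\Big\}.$$
Informally, $xL$ private samples of arm $a$ resemble $S$ with probability at least $\gamma^s$, and such samples cannot exclude the better law $Q$ at level $\gamma$. Also put $I(S)=\min\{D(S,Q):\mu(Q)\ge\mu^*\}$, so that $x_a(0)=1/I(P_a)$.

**Lemma 3.** *(i) Let $x_i\to x$ and $P^{(i)}\to P_a$ weakly. Suppose that $\mu(Q_i)\ge\mu^*$, $x_iD(S_i,Q_i)\le1+o(1)$ and $x_iD(S_i,P^{(i)})\le s+o(1)$. Then $x$ is feasible in (3).*

*(ii) The maxima above are attained, and $x_a$ is finite, positive, nondecreasing and concave.*

*(iii) For each $s$ there is a law $S$ with $\mu(S)<\mu^*$, $x_a(s)I(S)=1$ and $x_a(s)D(S,P_a)\le s$.*

*Proof.* For (i), pass to weak limits of $S_i$ and $Q_i$ and use lower semicontinuity.

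For (ii), finiteness follows from Lemma 2(ii), and positivity from $D\le\epsilon$. Part (i) gives attainment in (3) and upper semicontinuity of $x_a$, hence attainment in $C_s$. Monotonicity is clear. Now let $(x,S,Q)$ and $(x',S',Q')$ be optimal for $s$ and $s'$. Mix the laws with weights proportional to $\lambda x$ and $(1-\lambda)x'$. By joint convexity, $\lambda x+(1-\lambda)x'$ is feasible for $\lambda s+(1-\lambda)s'$.

For (iii), an optimal $S_0$ in (3) satisfies $x_a(s)I(S_0)\le1\le x_a(s)I(P_a)$. Since $I$ is Lipschitz, some $S$ on the segment from $S_0$ to $P_a$ has $x_a(s)I(S)=1$. Convexity gives $D(S,P_a)\le D(S_0,P_a)$. Finally, $I(S)>0$ forces $\mu(S)<\mu^*$. □

**Bernoulli arms.** The kernel $r\mapsto\mathsf{Ber}(r)$ preserves means and contracts TV and KL. So for $P_a=\mathsf{Ber}(\mu_a)$ all laws in (3) may be taken Bernoulli, and
$$\frac1{x_a(0)}=d_\epsilon(\mu_a,\mu^*),\qquad \frac1{x_a(1)}=\min_{\mu_a\le z\le\mu^*}\max\{d_\epsilon(z,\mu_a),d_\epsilon(z,\mu^*)\}.$$
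The second quantity is a private form of Chernoff information.

### 2.3 Problem Definition

For a random variable $X$, let $q_\beta(X)=\inf\{x:\Pr[X>x]\le\beta\}$. The goal is to make $q_\gamma(R_T)$ small. The minimax value is
$$\mathcal R^*=\inf_{\epsilon\text{-private algorithms}}\ \sup_\nu\ q_\gamma(R_T),$$
where the algorithm knows $k,T,\epsilon,\gamma$. Throughout, $0<\gamma\le1/100$ and
$$L=\log\tfrac1\gamma,\qquad \mathrm{ll}(y)=\log\log(e^e+y),\qquad\Lambda=\mathrm{ll}(\epsilon T/k),\qquad\Gamma=L+\Lambda.$$
For $s\in[0,1]$ put $\beta_s=\min\{\gamma^s,1/2\}$. The letters $c$ and $C$ denote positive universal constants that may change between lines.

A sequence of parameters $(k,T,\epsilon,\gamma)$ is *privacy-dominated* if
$$\epsilon\le1,\qquad\gamma\to0,\qquad\sqrt{kTL}=o(k\Gamma/\epsilon),\qquad k\Gamma/\epsilon=o(T).$$
The number of arms may vary along the sequence. An example is $T=\lceil k/\epsilon^2\rceil$ with $L\to\infty$ and $\epsilon L\to0$.

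## 3 PRIVATE HISTOGRAM UCB SAMPLING

**Background on UCB sampling.** A UCB algorithm plays the arm whose confidence set contains the largest mean. Confidence sets defined by KL divergence give optimal constants without privacy [7]. Holding the confidence level fixed gives high-probability bounds that do not grow with $T$ [1]. We will use the following inequality.

**Theorem 4** ([2, Theorem I.3])**.** *Let $\hat P$ be the empirical law of $n$ independent samples from a law $P$ on $m+1$ points. For $0\le\lambda<1$, $\mathbb E\,e^{\lambda n\mathrm{KL}(\hat P,P)}\le(1-\lambda)^{-m}$.*

### 3.1 Private Histogram UCB Sampling: Algorithm and Analysis

The algorithm privatizes disjoint batches, as in [20, 12, 4], and adds up statistics from slowly growing batches, as in [5]. It rounds rewards at random to a grid, as in [19]. It keeps only a window of recent batches, so the number of noise terms in use does not grow with time. Sampling error and privacy noise share one confidence budget.

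Set $m=\lfloor L^{1/5}\rfloor$, $b=\lceil1/\epsilon\rceil$ and $\mathcal G=\{0,\frac1m,\dots,1\}$. The $j$-th batch of an arm has size $b_j=b\,2^{\lfloor(j-1)/m\rfloor}$. Let $t_j=b_1+\dots+b_j$, with $t_j=0$ for $j\le0$. The last $m^2$ batches contain $n_j=t_j-t_{j-m^2}$ samples. For $t\ge1/\epsilon$ and $y\ge0$, define
$$g(t)=\min\Big\{2\log\big(1+\log_2(\epsilon t)\big),\ \Big|\log\frac{kt}T\Big|,\ \Lambda+\frac{kt}T\Big\},\qquad\varphi(y)=\Big(1+\frac1m\Big)(y+6m^4).$$
The first entry of $g$ yields the gap-dependent bound. The second, centered at $T/k$ as in [3], yields the term $\sqrt{kTL}$. The third yields the exact coefficient of $\Lambda$.

---

**Algorithm 1** Private Histogram UCB

**Input:** horizon $T$, number of arms $k$, privacy parameter $\epsilon$, failure probability $\gamma$.

Set $U_a\leftarrow+\infty$ for all $a$. Repeat the following steps, stopping as soon as $T$ pulls have been made.

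1. Choose the first arm $a$ that maximizes $U_a$. Suppose it has completed $j-1$ batches.
2. Pull $a$ for $b_j$ rounds. Round each reward at random to an adjacent point of $\mathcal G$, preserving its expectation.
3. Form the histogram of the rounded rewards and add independent $\mathsf{Lap}(2/\epsilon)$ noise to each of its $m+1$ counts.
4. Let $H_{a,j}$ be the sum of the last $\min\{j,m^2\}$ noisy histograms of arm $a$.
5. Set $U_a$ to the maximum of $\mu(Q)$ over laws $M,Q$ on $\mathcal G$ such that
$$n_j\,\mathrm{KL}(M,Q)+\tfrac\epsilon2\|H_{a,j}-n_jM\|_1\le\varphi\big(L+g(t_j)\big).\tag{4}$$
If there is no such pair, set $U_a\leftarrow-\infty$.

---

Step 5 is a convex program in $2(m+1)$ variables.

#### 3.1.1 Privacy Analysis

**Theorem 5** (Privacy guarantee)**.** *Algorithm 1 is $\epsilon$-differentially private for every $\epsilon>0$.*

*Proof.* Attach the rounding coins to the rounds and condition on them. The sequence of noisy histograms determines all arms and all batch boundaries. Its density is a product with one Laplace factor per histogram.

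Fix such a sequence and change one reward vector. At most one true histogram changes, by at most $2$ in $\ell_1$ norm. So the density changes by a factor of at most $e^\epsilon$. Averaging over the rounding coins completes the proof. □

#### 3.1.2 Regret Analysis

**Theorem 6** (Utility guarantee)**.** *Let $\epsilon\le1$. On every instance, with probability at least $1-\gamma$, Algorithm 1 satisfies both*
$$R_T\le C\sum_{a\in\mathcal B}\frac{L+\mathrm{ll}(1/\Delta_a)}{\min\{\Delta_a,\epsilon\}}\qquad\text{and}\qquad R_T\le C\Big(\sqrt{kTL}+\frac{k(L+\Lambda)}\epsilon\Big).$$

**Theorem 7** (Leading constants)**.** *Algorithm 1 has the following properties.*

*(a) Along every privacy-dominated sequence,*
$$\sup_\nu q_\gamma(R_T)\le(1+o(1))\frac{kL+(k-1)\Lambda}{\epsilon}.$$

*(b) Fix $\epsilon>0$, $\nu$ and $s\in[0,1]$. As $\gamma\to0$, uniformly in $T$, with probability at least $1-\beta_s$,*
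$$N_a\le(x_a(s)+o(1))L\ \text{ for all }a\in\mathcal B,\qquad\text{and}\qquad R_T\le(C_s(\nu)+o(1))L.$$

To compare with (1), run the algorithm with $\gamma/T$ in place of $\gamma$. By Markov's inequality, with probability $1-\gamma$ over the coins, the conditional failure probability is at most $1/T$. The expected regret over the data is then $O(\sum_a\log(T/\gamma)/\min\{\Delta_a,\epsilon\})$. (If some positive gap is below $1/T$, this bound is trivial.) This improves (1) by a factor of order at least $k\log^2T$.

The proof summarizes the errors of each suboptimal arm in one variable with an exponential tail. These variables are independent, so we bound their sum instead of taking a union bound over arms. This device comes from [13]. We begin with the batch schedule. For $a\in\mathcal B$, let
$$g_a(t)=\min\{g(t),\,|\log(\epsilon\Delta_at/\Gamma)|\}.$$

**Lemma 8.** *Let $\kappa=(1+1/m)/(1-2^{-m})\le4$. For $j\ge1$ we have $t_j\le2n_j$ and $t_{j+1}\le b+\kappa n_j$. Moreover, $\sum_{j\ge1}e^{-g(t_j)}\le9m$ and $\sum_{j\ge1}e^{-g_a(t_j)}\le13m$.*

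*Proof.* Since $b_{i+m}=2b_i$, we have $t_{j+m}\ge2t_j$. Hence $n_j\ge(1-2^{-m})t_j$. With $r=\lfloor j/m\rfloor$ we have $t_j\ge mb(2^r-1)$, so $b_{j+1}=b2^r\le b+t_j/m$. This proves the first two claims.

Every half-open interval with endpoints $h$ and $2h$ contains at most $m$ of the $t_j$. Since $t_1\ge1/\epsilon$,
$$\sum_j(1+\log_2(\epsilon t_j))^{-2}\le2m,\qquad\sum_je^{-|\log(t_j/h)|}\le4m\quad\text{for every }h>0.$$
At most $m(1+\log_2^+(\epsilon T/k))\le2me^\Lambda$ of the $t_j$ lie below $T/k$. Therefore
$$\sum_je^{-\Lambda-kt_j/T}\le2m+m\sum_{i\ge0}e^{-2^i}\le3m.$$
Adding these estimates gives both sums. □

Let $P_a^m$ be the law of a rounded reward. It has mean $\mu(P_a)$ and converges weakly to $P_a$ as $m\to\infty$. Let $\hat P_{a,j}$ be the empirical law of the $n_j$ rounded rewards in the $j$-th window of arm $a$. Define
$$W_{a,j}=n_j\,\mathrm{KL}(\hat P_{a,j},P_a^m)+\tfrac\epsilon2\|H_{a,j}-n_j\hat P_{a,j}\|_1.$$
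We draw each arm's rewards and noise in advance. These variables are then defined for all $j$ and are independent across arms.

**Lemma 9.** *For $y\ge0$, $\Pr[W_{a,j}>\varphi(y)]\le e^{-y}/(20m)$.*

*Proof.* The second term of $W_{a,j}$ is bounded by a sum of at most $m^2(m+1)$ independent standard exponential variables, which are independent of the first term. By Theorem 4, $\mathbb Ee^{\lambda W_{a,j}}\le(1-\lambda)^{-3m^3}$. With $\lambda=m/(m+1)$, Markov's inequality bounds the probability by
$$(m+1)^{3m^3}e^{-y-6m^4}\le e^{-y-3m^4}\le e^{-y}/(20m).\qquad\square$$

For $a\in\mathcal B$, let $w_a=1/\min\{\Delta_a,\epsilon\}$ and
$$Y_a=\inf\{y\ge0:\ W_{a,j}\le\varphi(y+g_a(t_j))\text{ for all }j\}.$$

**Lemma 10.** *Let $\gamma\le\beta<1$. With probability at least $1-\beta$, the following hold. First,*
$$\sum_{a\in\mathcal B}Y_a\le\Big(1+\frac1m\Big)\Big(\log\frac1\beta+km\Big),\qquad\sum_{a\in\mathcal B}w_aY_a\le4L\sum_{a\in\mathcal B}w_a.\tag{5}$$
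*Second, for each $a\in\mathcal B$ with $N_a>b$ there are numbers $u_a\ge1/\epsilon$ and $v_a\in[u_a/2,u_a]$ with $u_a\le N_a\le b+\kappa v_a$, and laws $S_a,Q_a$ with $\mu(Q_a)\ge\mu^*$, such that*
$$v_aD(S_a,Q_a)\le\varphi(L+g(u_a)),\qquad v_aD(S_a,P_a^m)\le\varphi(Y_a+g_a(u_a)).\tag{6}$$

*Proof.* Lemmas 8 and 9 give $\Pr[Y_a>y]\le e^{-y}$, so $\mathbb Ee^{\lambda Y_a}\le1/(1-\lambda)$. Take $\lambda=m/(m+1)$ and use independence. The first inequality in (5) fails with probability at most $(m+1)^{k-1}e^{-km}\beta\le\beta/e$.

By convexity, the $w$-weighted average $\bar Y$ of the $Y_a$ has $\mathbb Ee^{\bar Y/2}\le2$. So the second inequality fails with probability at most $2\gamma^2$.

Fix an optimal arm $a^*$. Except with probability $9\gamma/20$, we have $W_{a^*,j}\le\varphi(L+g(t_j))$ for all $j$. Then $(\hat P_{a^*,j},P^m_{a^*})$ is always feasible in (4), so $U_{a^*}\ge\mu^*$ at all times. The three failure probabilities sum to less than $\beta$.

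Now suppose $N_a>b$, and let batch $j+1$ be the last one that arm $a$ starts. Put $u_a=t_j$ and $v_a=n_j$. Lemma 8 gives the stated relations between $u_a$, $v_a$ and $N_a$. When this batch starts, $U_a\ge\mu^*$. So some pair $(M,Q_a)$ with $\mu(Q_a)\ge\mu^*$ satisfies (4).

Let $A=\frac\epsilon2\|H_{a,j}-v_aM\|_1$ and $A'=\frac\epsilon2\|H_{a,j}-v_a\hat P_{a,j}\|_1$. By the triangle inequality, $\epsilon v_a\mathrm{TV}(M,\hat P_{a,j})\le A+A'$. Hence some $S_a$ on the segment from $M$ to $\hat P_{a,j}$ satisfies
$$\epsilon v_a\mathrm{TV}(S_a,M)\le A,\qquad\epsilon v_a\mathrm{TV}(S_a,\hat P_{a,j})\le A'.$$
Then $v_aD(S_a,Q_a)$ is at most the left side of (4), and $v_aD(S_a,P_a^m)\le W_{a,j}$. This gives (6). □

*Proof of Theorem 6.* Work on the event of Lemma 10 with $\beta=\gamma$. Sums involving $u_a$, $v_a$ or $Z_a$ run over the suboptimal arms with $N_a>b$. Let $Z_a$ be the sum of the two right sides in (6). By Lemma 2(ii) and $m^4\le L$,
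$$\Delta_av_a\le\sqrt{v_aZ_a}+Z_a/\epsilon,\qquad 1\le Z_a\le C\big(L+Y_a+g(u_a)\big).\tag{7}$$
Also
$$R_T\le|\mathcal B|\,b+\kappa\sum_a\Delta_av_a.\tag{8}$$

*Gap-dependent bound.* From (7) we get $\Delta_av_a\le4w_aZ_a$. Since $\epsilon w_a\le1/\Delta_a$, this gives $\epsilon u_a\le8Z_a/\Delta_a^2$. The first entry of $g$ then yields
$$Z_a\le C\big(L+Y_a+\mathrm{ll}(1/\Delta_a)\big)+C\log(1+\log_2Z_a).$$
The last term is at most $Z_a/2$ plus a universal constant. Thus $Z_a\le C(L+Y_a+\mathrm{ll}(1/\Delta_a))$. Substitute into (8), and use $b\le2w_a$ and the second part of (5).

*Worst-case bound.* We have $\sum_au_a\le T$, and (5) gives $\sum_aY_a\le4kL$. The third entry of $g$ gives $\sum_aZ_a\le Ck\Gamma$. Since $\sqrt{z|\log z|}\le1+z$ for $z>0$, the second entry gives
$$\sum_a\sqrt{u_ag(u_a)}\le\sqrt{T/k}\,\sum_a\Big(1+\frac{ku_a}T\Big)\le2\sqrt{kT}.$$
By Cauchy–Schwarz, $\sum_a\sqrt{u_a(L+Y_a)}\le\sqrt{5kTL}$. Therefore
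$$\sum_a\sqrt{v_aZ_a}\le C\sqrt{kTL}.\tag{9}$$
Now (7) and (8) give the claim. □

*Proof of Theorem 7.* (a) Work on the same event, and put $\rho_a=\epsilon\Delta_au_a/\Gamma$. We claim that
$$\epsilon\Delta_av_a\le\epsilon\sqrt{v_aZ_a}+\Big(1+\frac1m\Big)\Big(\Gamma+\frac{ku_a}T+Y_a+\rho_a+12m^4\Big).$$
If $\rho_a<1$, the left side is at most $\Gamma$. If $\rho_a\ge1$, then $g_a(u_a)\le\log\rho_a\le\rho_a$, and the claim follows from (7) and the third entry of $g$.

Now sum over the at most $k-1$ arms.

- By (9), the square-root terms contribute $o(k\Gamma)$.
- By Theorem 6, $\sum_a\rho_a\le\epsilon R_T/\Gamma=O(k)$. Also $\sum_aku_a/T\le k$.
- By (5), $\sum_aY_a\le(1+o(1))L+2km$.

Since $m\to\infty$, $m^4=o(\Gamma)$, $\kappa\to1$ and $\epsilon b\le2$, inequality (8) gives $\epsilon R_T\le(1+o(1))((k-1)\Gamma+L)$. All estimates are uniform in $\nu$.

(b) Use Lemma 10 with $\beta=\beta_s$. Inequality (7) holds there for every $\epsilon>0$. Take any sequence of values $\gamma\to0$, horizons, and outcomes in these events. It suffices to prove the bounds along a subsequence.

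Set $v_a=0$ if $N_a\le b$. By (5), $Y_a=O(L)$. By (7) and the first entry of $g$, we have $v_a=O(L+\mathrm{ll}(v_a))$. Hence $v_a=O(L)$ and $g_a(u_a)\le g(u_a)=o(L)$.

Pass to a subsequence on which all ratios $Y_a/L$ and $v_a/L$ converge. By (5), the limits $s_a=\lim Y_a/L$ satisfy $\sum_as_a\le s$. Divide (6) by $L$ and apply Lemma 3(i) to get $\lim v_a/L\le x_a(s_a)$. Since $N_a\le b+\kappa v_a$ and $\kappa\to1$, we obtain $\limsup N_a/L\le x_a(s_a)$. Both claims follow. □

## 4 LOWER BOUNDS FOR PRIVATE SAMPLING

**Background on changes of measure.** We use a form of the double change of environment of [5], which combines a likelihood ratio with a coupling argument of the kind used in [14].

Let $\tilde\nu=(S_a)$ and $\nu=(P_a)$ be instances. For each arm fix a law $M_a\ll P_a$ and a coupling $(X,X')$ of $S_a$ and $M_a$. Put
$$\xi=\epsilon\,\mathbf 1\{X\ne X'\}+\log\frac{dM_a}{dP_a}(X').$$
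Run the algorithm on $\tilde\nu$ by drawing a fresh pair at each pull and revealing only $X$. Let $\Xi_t$ be the sum of $\xi$ over the first $t$ pulls.

**Lemma 11.** *For an $\epsilon$-private algorithm and any string $o$ of $t$ initial actions,*
$$\Pr\nolimits_\nu[o]\ge\mathbb E_{\tilde\nu}[\mathbf 1\{o\}\,e^{-\Xi_t}].$$
*Consequently, let $\tau\le T$ be a stopping time of the action sequence, and let $E$ be determined by the first $\tau$ actions. Then for every $z$,*
$$\Pr\nolimits_\nu[E]\ge e^{-z}\Pr\nolimits_{\tilde\nu}[E,\ \Xi_\tau\le z].$$

*Proof.* Let $V(o\mid r)$ be the probability of playing $o$ when the observed rewards are $r=(r_1,\dots,r_t)$. Apply Definition 1 repeatedly to data sets whose $i$-th vector has all entries equal to $r_i$. This gives $V(o\mid r')\ge e^{-\epsilon|\{i:r_i\ne r_i'\}|}V(o\mid r)$.

Take independent pairs $(X_i,X_i')$ from the couplings of the arms $o_i$. Then
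$$\Pr\nolimits_\nu[o]=\mathbb E_{r_i\sim P_{o_i}}V(o\mid r)\ge\mathbb E\Big[V(o\mid X')\prod_i\Big(\frac{dM_{o_i}}{dP_{o_i}}(X_i')\Big)^{-1}\Big]\ge\mathbb E\big[V(o\mid X)e^{-\sum_i\xi_i}\big].$$
This is the first claim. Summing over the stopped strings in $E$ gives the second. □

### 4.1 Minimax Analysis

**Theorem 12** (Minimax regret)**.** *For all $k\ge2$, $T\ge1$, $\epsilon\le1$ and $\gamma\le1/100$,*
$$\mathcal R^*=\Theta\Big(\min\Big\{T,\ \sqrt{kTL}+\frac{k(L+\Lambda)}\epsilon\Big\}\Big)$$
*with universal constants. Along every privacy-dominated sequence,*
$$\mathcal R^*=(1+o(1))\,\frac{kL+(k-1)\Lambda}\epsilon.$$
*The lower bounds hold already for Bernoulli rewards.*

The upper bounds are Theorems 6 and 7(a). For the lower bounds, fix a private algorithm and a number $R>0$ such that $\Pr_\nu[R_T>R]\le\gamma$ on every Bernoulli instance.

The iterated logarithm arises because an arm can be abandoned at many different time scales. If that arm is in fact the best, privacy forces a chance of error at each scale, and these chances must sum to at most $\gamma$. The argument is related to packing over time [9] and to the use of many gap scales in sequential testing [11]. We give the arms independent scales, so that one arm reveals nothing about the scale of another.

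**Lemma 13.** *Let $0<p\le\frac14$ and $\theta=\frac{1+p}{1-p}$. Suppose $J=\lfloor\log_2\frac{p^2T}{8R}\rfloor\ge1$ and $0<x\le4\epsilon R$. Put $\eta=\gamma(1+2e^{\theta x}/J)$. There is a Bernoulli instance with $\mu^*=p$ and all gaps at most $p/4$ on which*
$$\Pr\big[R_T\ge(1-2\eta)(k-1)x/\epsilon\big]\ge1/2.$$

*Proof.* Let $\delta=4R/T$ and $d_j=p2^{-j-1}$ for $1\le j\le J$. Then $\delta\le pd_j$ for all $j$. Give arm $1$ mean $p$. Give each other arm an independent gap, uniform on $\{d_1,\dots,d_J\}$.

Fix $a\ge2$ and condition on the other arms' means. Write $\Pr_j$ for the case where arm $a$ has mean $p-d_j$, and $\Pr_0$ for the case where it has mean $p+\delta$. Under $\Pr_0$, the event $N_a\le T/2$ forces regret at least $\delta T/2>R$. Hence
$$\Pr\nolimits_0[N_a\le T/2]\le\gamma.\tag{10}$$

To couple the two laws of arm $a$, draw $X\sim\mathsf{Ber}(p-d_j)$. Independently, set $X'=1$ with probability $\frac{d_j+\delta}{1-p+d_j}\le\theta d_j$, and set $X'=X$ otherwise. Then $X'\sim\mathsf{Ber}(p+\delta)$. Couple the other arms identically. There is no likelihood term in $\xi$. Lemma 11 and Jensen's inequality, applied conditionally on the actions and revealed rewards, give
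$$\Pr\nolimits_j[o]\le e^{\theta\epsilon d_jN_a(o)}\Pr\nolimits_0[o]$$
for every complete action string $o$.

Fix $o$ and consider the indices $j$ with $\epsilon d_jN_a(o)\le x$. If there is one, then $N_a(o)\le4R/d_j\le pT\le T/2$. In decreasing order, the corresponding values $\epsilon d_jN_a(o)$ are at most $x,x/2,x/4,\dots$. By convexity, $e^{\theta x2^{-i}}\le1+2^{-i}e^{\theta x}$. So the factors $e^{\theta\epsilon d_jN_a(o)}$ sum to at most $J+2e^{\theta x}$ over these indices. Summing over $o$ and using (10), we get
$$\frac1J\sum_{j=1}^J\Pr\nolimits_j[\epsilon d_jN_a\le x]\le\eta.$$

Thus, for some choice of all the gaps, the expected number of arms $a\ge2$ with $\epsilon\Delta_aN_a\le x$ is at most $\eta(k-1)$. With probability at least $1/2$ there are at most $2\eta(k-1)$ such arms. Each remaining suboptimal arm contributes more than $x/\epsilon$ to the regret. □

*Proof of Theorem 12.* **The statistical term.** This step is standard; compare [16]. Assume $R\le T/16$ and let $\delta=4R/T$. Give arm $1$ mean $\frac12$ and the other arms mean $\frac12-\delta$. With probability at least $0.99$, $\sum_{a\ge2}N_a\le T/4$. So for $n=\lfloor T/(2(k-1))\rfloor$, some arm $a\ge2$ has $\Pr[N_a\le n]\ge0.49$.

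If the mean of that arm is raised to $\frac12+\delta$, the same event has probability at most $\gamma$. The event depends on the rewards of arm $a$ only through the first $n$, each of which contributes relative entropy at most $16\delta^2$. By data processing,
$$16n\delta^2\ge0.49L-\log2\ge L/3.$$
Hence $R\ge c\min\{T,\sqrt{kTL}\}$.

**The privacy term.** Assume $R\le T/256$ and take $p=1/4$, so that $J\ge1$ and $\theta=5/3$. Let
$$x_0=\tfrac35\log\frac J{10\gamma}\ge\tfrac3{10}(L+\log J),\qquad x=\min\{x_0,4\epsilon R\}.$$
Then $\eta\le1/4$, and Lemma 13 gives $R\ge(k-1)x/(2\epsilon)$. This rules out $x=4\epsilon R$. So $x=x_0$ and $R\ge ck(L+\log J)/\epsilon$.

If $R\ge k\Lambda/\epsilon$, it follows that $R\ge ck\Gamma/\epsilon$. Otherwise $T/R\ge y/\mathrm{ll}(y)$, where $y=\epsilon T/k$. Then $\log J\ge\max\{0,\Lambda-C\}$, and the same conclusion holds. Thus $R\ge c\min\{T,k\Gamma/\epsilon\}$, which completes the first claim.

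**The exact constant.** Take a privacy-dominated sequence and fix $p\in(0,1/4]$. We may assume $R\le2k\Gamma/\epsilon$. Then $T/R\ge y/(2\Gamma)\to\infty$, so eventually $J\ge1$. If $L\ge\sqrt y$, then $\Lambda=o(L)$. If $L<\sqrt y$, then eventually $T/R\ge\sqrt y/4$, so $\log J\ge\Lambda-O(1)$. In both cases $L+\log J\ge(1-o(1))\Gamma$.

Apply Lemma 13 with $x=\min\{(1-p)\Gamma/\theta,4\epsilon R\}$. Then $\eta\to0$, and as before $x=(1-p)\Gamma/\theta$ eventually. We obtain an instance $\tilde\nu$, with gaps $\tilde\Delta_a\le p/4$, whose regret $\tilde R_T$ is at least
$$r=(1-2\eta)\frac{(1-p)(k-1)\Gamma}{\theta\epsilon}$$
with probability at least $1/2$.

We now enlarge all the gaps. Let $\alpha=(1-p)L/(\epsilon r)$, which is eventually at most $2$. Let $\nu$ be the Bernoulli instance with best mean $p$ and gaps $(1+\alpha)\tilde\Delta_a$. In Lemma 11 take $M_a=P_a$ and the monotone coupling, for which $\Pr[X\ne X']=\alpha\tilde\Delta_a$. Let $\tau$ be the first time that $\tilde R_t\ge r$, or $T$ if there is none.

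The process $\Xi_t-\epsilon\alpha\tilde R_t$ is a martingale. Its variance at time $\tau$ is at most $\epsilon^2\alpha(r+1)\le L+2$. Also $\epsilon\alpha\tilde R_\tau\le(1-p)L+2$. By Chebyshev's inequality, $\Xi_\tau\le(1-p/2)L$ with probability $1-o(1)$. Lemma 11 gives
$$\Pr\nolimits_\nu[R_T\ge(1+\alpha)r]\ge\gamma^{1-p/2}\big(\tfrac12-o(1)\big)>\gamma.$$
Therefore $\epsilon R\ge\epsilon r+(1-p)L$. Letting $p\to0$ gives $\epsilon R\ge(1-o(1))((k-1)\Gamma+L)$. □

### 4.2 Instance-Dependent Analysis

Fix $k$ and $\epsilon>0$. Let $\gamma\to0$, with horizons $T=T(\gamma)$ such that $T/L\to\infty$. Call a family of $\epsilon$-private algorithms, indexed by $\gamma$, *reliable* if $q_\gamma(R_T)=o(T)$ on every instance. This excludes algorithms that simply guess an arm. Algorithm 1 is reliable by Theorem 7(b).

**Theorem 14** (Instance optimality)**.** *Take a reliable family, an instance $\nu$ with $\mu^*<1$ and $\mathcal B\neq\emptyset$, and $s\in[0,1]$.*

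*(a) For every $a\in\mathcal B$, $\liminf q_{\beta_s}(N_a)/L\ge x_a(s)$.*

*(b) We have $\liminf q_{\beta_s}(R_T)/L\ge C_s(\nu)/2$. The factor $1/2$ can be dropped if $s=0$ or if all suboptimal arms have the same law.*

*(c) The factor $1/2$ can also be dropped if the family has optimal median regret, meaning that $q_{1/2}(R_T)\le(C_0(\nu')+o(1))L$ on every instance $\nu'$.*

**Lemma 15.** *For a reliable family, an instance with $\mu^*<1$, an arm $a\in\mathcal B$ and $0<x<1/I(P_a)$, we have $\Pr[N_a\le xL]\to0$.*

In both proofs we apply Lemma 11 with the law $M_a$ that attains $D$ and with a maximal coupling. Then $\xi$ is integrable with mean $D(S_a,P_a)$, and $\xi=0$ on unchanged arms. Apply the strong law of large numbers to each arm's list of pairs. Outside an event of probability $o(1)$, whenever the changed arms have been pulled $O(L)$ times,
$$\Xi_t\le\sum_aN_a(t)D(S_a,P_a)+o(L).\tag{11}$$
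Here $N_a(t)$ counts the pulls of $a$ up to time $t$.

*Proof of Lemma 15.* Let $Q$ attain $I(P_a)$. Let $Q'$ be the mixture of $Q$ and the point mass at $1$, with weight $\lambda>0$ on the latter. Then $\mu(Q')>\mu^*$ and $D(P_a,Q')\le I(P_a)-\log(1-\lambda)$. Choose $\lambda$ and $z$ with $xD(P_a,Q')<z<1$.

If $P_a$ is replaced by $Q'$, the event $N_a\le xL$ forces regret $\Omega(T)$. So its probability is eventually at most $\gamma$. Apply Lemma 11 and (11) with $\tau=T$, running the algorithm on the original instance. This gives $\gamma\ge\gamma^z(\Pr[N_a\le xL]-o(1))$, and the claim follows. □

*Proof of Theorem 14.* For $s=0$, everything follows from Lemma 15. Let $s>0$.

Given numbers $s_a$ for some of the suboptimal arms, form $\tilde\nu$ by replacing each corresponding $P_a$ with the law $S_a$ that Lemma 3(iii) provides for $s_a$. The best mean and the set $\mathcal B$ do not change. For each replaced arm, Lemmas 3 and 15 give
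$$D(S_a,P_a)\le\frac{s_a}{x_a(s_a)},\qquad\Pr\nolimits_{\tilde\nu}\big[N_a\ge(x_a(s_a)-o(1))L\big]\to1.\tag{12}$$

(a) Replace only arm $a$, with $s_a=s$, and let $0<x<x_a(s)$. Stop at the $\lceil xL\rceil$-th pull of $a$, or at $T$ if there is none. By (11) and (12), with $\tilde\nu$-probability $1-o(1)$ this pull occurs and $\Xi_\tau\le s'L$, for some fixed $s'<s$. By Lemma 11,
$$\Pr\nolimits_\nu[N_a\ge xL]\ge(1-o(1))\gamma^{s'}>\gamma^s.$$

(b) Suppose that a set $\mathcal A\subseteq\mathcal B$, numbers $s_a$ and a value $h>0$ satisfy
$$\sum_{a\in\mathcal A}\Delta_ax_a(s_a)\ge h,\qquad s_a\le\frac sh\,\Delta_ax_a(s_a)\ \text{ for all }a\in\mathcal A.\tag{13}$$
We claim that $\liminf q_{\beta_s}(R_T)/L\ge h$.

Replace the arms in $\mathcal A$, so that $D(S_a,P_a)\le s\Delta_a/h$. For $0<h'<h$, stop when $\sum_a\Delta_aN_a(t)$ first reaches $h'L$, where the gaps are those of $\nu$. By (12), this happens with $\tilde\nu$-probability $1-o(1)$. By (11), we then have $\Xi_\tau\le(sh'/h+o(1))L$. Lemma 11 gives $\Pr_\nu[R_T\ge h'L]>\gamma^s$ eventually, which proves the claim.

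If the suboptimal arms share one law, concavity shows that $s_a=s/|\mathcal B|$ attains $C_s(\nu)$. Then (13) holds with $\mathcal A=\mathcal B$ and $h=C_s(\nu)$.

In general, take an allocation $(s_a)$ attaining $C_s(\nu)$ and put $h=C_s(\nu)/2$. Let $\mathcal A$ consist of the arms that satisfy the second condition in (13). The other arms contribute at most $(h/s)\sum_as_a\le h$ to $C_s(\nu)$. So the first condition holds as well.

(c) Let $0<s'<s$, take an allocation $(s_a)$ attaining $C_{s'}(\nu)$, and replace all suboptimal arms. Then
$$C_0(\tilde\nu)=\sum_{a\in\mathcal B}(\mu^*-\mu(S_a))\,x_a(s_a),$$
and every coefficient $\mu^*-\mu(S_a)$ is positive. Combine the median bound on $\tilde\nu$ with the lower bounds in (12). With $\tilde\nu$-probability at least $\frac12-o(1)$, we get $N_a=(x_a(s_a)+o(1))L$ for all $a\in\mathcal B$.

By (11), we then also have $\Xi_T\le(s'+o(1))L$, outside an event of probability $o(1)$. Lemma 11 gives
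$$\Pr\nolimits_\nu\big[R_T\ge(C_{s'}(\nu)-o(1))L\big]\ge\gamma^{s'+o(1)}>\gamma^s.$$
Since each $x_a$ is concave and positive, $C_{s'}(\nu)\ge(s'/s)C_s(\nu)$. Letting $s'\uparrow s$ completes the proof. □
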